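# Proving Mean-Field Convergence for Set Functions with a Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Özcan, Shi, and Ioannidis (2025) show that the mean-field iterations used to learn set functions converge to a unique fixed point whenever the multilinear relaxation of the utility stays below $1/|V|$ in absolute value, where $V$ is the ground set. Their proof computes the Jacobian of the update, bounds the Hessian of the relaxation, and applies a mean value theorem in the Frobenius norm. We replace all three steps with one union bound on a pair of coupled random sets. The resulting proof takes a few lines, needs no lemmas, and extends to the Monte Carlo iterations used in practice. By a separate short argument, we also show that the bound $1/|V|$ can be replaced by $1/2$.

## 1 Introduction

Recommending products, detecting anomalies, and screening compounds all require choosing a subset from a collection of options. Ou et al. (2022) learn the utility behind such choices from examples of optimal subsets. They fit an energy-based model by mean-field variational inference, which requires solving one fixed-point equation per example.

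Özcan, Shi, and Ioannidis (2025) give a condition under which this equation has exactly one solution and the natural iterations find it. This guarantee makes the solution a well-defined function of the model parameters, which they then differentiate implicitly. They prove it through a second-order analysis of the multilinear relaxation.

In this work, we observe that no second-order analysis is needed. Each coordinate of the update is the sigmoid of an expected marginal gain on a random set. If the random sets at two points are drawn with the same random numbers, their marginal gains can differ only when the sets differ. A union bound on this event is the required contraction estimate.

Our contributions are as follows:

- We prove the convergence theorem of Özcan et al., with the same hypothesis and contraction factor, through one chain of three inequalities. The only theorem we invoke is Banach's.
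- We show that the same chain applies when gradients are estimated by sampling, for any number of samples.
- We show, by a separate argument, that the hypothesis need not depend on the size of the ground set.

We review earlier work in Sec. 2 and fix notation in Sec. 3. Sec. 4 contains our results, and Sec. 5 concludes. The new proof is in App. B.

## 2 Related Work

**Learning Set Functions from Optimal Subsets.** Bian et al. (2022) use the iterations studied here for valuation problems, and Ou et al. (2022) use them to learn set functions. Shi et al. (2026) replace the sampled gradients with those of a learned relaxation. The convergence theorem is due to Özcan et al. (2025, Thm. 4.2), and theirs is the only proof of that statement we know of. We retain its use of Banach's theorem and of the slope of the sigmoid, and replace the rest.

**Contraction of Logit Maps.** The principle that weak interactions force uniqueness goes back to Dobrushin (1968). Our fixed points are also the logit equilibria of a game with a common payoff, and McKelvey and Palfrey (1995) show by contraction that such equilibria are unique at high temperature. Oved and Wolf (2026, Prop. 2) and Wang (2026) give explicit conditions when the argument of the sigmoid or softmax is affine. Their setting corresponds to quadratic utilities, whereas our relaxation may have degree $|V|$. Closest in outline to our proof, Xie et al. (2026, App. B.5) show that a multi-agent logit response contracts in total variation, using an operator-norm bound on the softmax Jacobian.

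**Couplings and the Multilinear Relaxation.** Our ingredients are standard. The expression of the gradient as an expected marginal gain is classical (Calinescu et al. 2011). Coupling Bernoulli variables to obtain Lipschitz bounds on a multilinear relaxation is folklore; see, e.g., Hollender et al. (2025, Lemma 16). We apply this coupling directly to the marginal gains, which removes all matrix calculus from the convergence theorem.

**Dimension-Free Bounds.** Cen, Chen, and Chi (2022) analyze a damped logit update in potential games and obtain sublinear rates that do not depend on the number of players. Their step-size condition excludes the undamped update considered here. Our result in Sec. 4.3 rests on the orthogonal expansion of a function under a product measure (O'Donnell 2014, Ch. 8).

## 3 Problem Setup

Let $V=\{1,\dots,n\}$ be the ground set and $F_\theta:2^V\to\mathbb R$ a utility with parameter $\theta$. All statements below hold for each $\theta$ separately, so we fix $\theta$ and write $F$.

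### 3.1 Mean-Field Approximation

The energy-based model $p(S)\propto\exp F(S)$ is approximated by a distribution that includes each item $j$ independently with probability $\psi_j$. The expected utility under this distribution is the *multilinear relaxation*

$$
\tilde F(\psi)=\sum_{S\subseteq V}F(S)\prod_{j\in S}\psi_j\prod_{j\notin S}(1-\psi_j),\qquad \psi\in[0,1]^n. \tag{1}
$$

We write

$$
M=\sup_{\psi\in[0,1]^n}|\tilde F(\psi)|.
$$

Since $F(S)$ is the value of $\tilde F$ at the indicator vector of $S$, we have $|F(S)|\le M$ for every $S$.

### 3.2 Fixed-Point Iterations

Let $\sigma(t)=1/(1+e^{-t})$. Stationary points of the variational objective solve

$$
\psi=T(\psi),\qquad\text{where } T_i(\psi)=\sigma\big(\partial_i\tilde F(\psi)\big). \tag{2}
$$

Ou et al. (2022) search for a solution by choosing $\psi^{(0)}\in[0,1]^n$ and setting

$$
\psi^{(k)}=T(\psi^{(k-1)}),\qquad k\ge1. \tag{3}
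$$

### 3.3 Challenges

To show that $T$ is a contraction, one must control the gradient of a polynomial with up to $2^n$ terms. Özcan et al. (2025, Apps. C–F) do so by differentiating a second time. They derive a four-term formula for the Hessian of $\tilde F$, bound its entries, and compute the Jacobian of $T$. They then estimate the Frobenius norm of this Jacobian and apply the multivariate mean value theorem. The next section reaches the same conclusion without these steps.

## 4 Our Approach

We generate the random sets for all points of the cube from a single source of randomness. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1)$. For $x\in[0,1]^n$, $S\subseteq V$, and $i\in V$, define

$$
S_x=\{j\in V: U_j<x_j\},\qquad \Delta_i(S)=F(S\cup\{i\})-F(S\setminus\{i\}). \tag{4}
$$

### 4.1 Convergence through Coupling

We work under the hypothesis of Özcan et al. (2025).

**Assumption 4.1.** The multilinear relaxation satisfies $M<1/n$.

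**Theorem 4.2** (Özcan, Shi, and Ioannidis 2025)**.** *Under Asm. 4.1, Eq. (2) has exactly one solution $\psi^*\in[0,1]^n$. For every $\psi^{(0)}\in[0,1]^n$, the iterates in Eq. (3) converge to $\psi^*$.*

We give the proof in App. B. It amounts to the inequalities

$$
\|T(x)-T(y)\|_1\le nM\,\mathbb P(S_x\ne S_y)\le nM\,\|x-y\|_1 .
$$

The factor $nM$ is the one that Özcan et al. obtain in the Euclidean norm. It gives the rate $\|\psi^{(k)}-\psi^*\|_1\le n\,(nM)^k$.

### 4.2 Convergence under Sampling

Implementations replace the exact gradient with an average over $m$ sampled sets. In our notation, the update of Ou et al. (2022) is

$$
\hat T_i(x)=\sigma\Big(\frac1m\sum_{\ell=1}^m\Delta_i\big(S_x^{i,\ell}\big)\Big), \tag{5}
$$

where each $S_x^{i,\ell}$ is built as in Eq. (4) from uniform variables drawn afresh at every iteration. For fixed uniform variables, $\hat T$ is a step function of $x$, so its Jacobian carries no information. The coupling argument still applies.

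**Corollary 4.3.** *Let $x^{(k)}$ and $y^{(k)}$ be two runs of the update in Eq. (5) that start at $x,y\in[0,1]^n$ and use the same uniform variables. For all $m\ge1$ and $k\ge 1$,*

$$
\mathbb E\|x^{(k)}-y^{(k)}\|_1\le (nM)^k\,\|x-y\|_1 .
$$

The proof appears in App. C. Under Asm. 4.1, the sampled iterations therefore forget their starting point at a geometric rate, even with one sample.

### 4.3 A Condition Independent of the Ground Set

Asm. 4.1 becomes more restrictive as $V$ grows. The next result, which plays no part in the proof of Thm. 4.2, shows that this dependence can be removed.

**Theorem 4.4.** *The conclusions of Thm. 4.2 hold for every $n$ whenever $M\le 1/2$. In this case, for $k\ge1$,*

$$
\|\psi^{(k)}-\psi^*\|_2\le\frac{\sqrt n}{2}\,\rho^{\,k-1},\qquad \rho=\frac{4\sqrt2}{3}M<1 .
$$

*For $n\ge 2$, uniqueness can fail at every value $M>1$.*

We prove this in App. D. The largest admissible constant thus lies between $1/2$ and $1$; we do not determine it.

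## 5 Conclusion

The convergence theorem of Özcan et al. follows from a union bound on two coupled random sets and Banach's theorem. The same bound covers sampled gradients, and an orthogonality argument removes the dependence of the hypothesis on the ground set.

## References

Banach, S. 1922. Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales. *Fundamenta Mathematicae* 3: 133–181.

Bian, Y.; et al. 2022. Energy-Based Learning for Cooperative Games, with Applications to Valuation Problems in Machine Learning. In *ICLR*. arXiv:2106.02938.

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM Journal on Computing* 40(6): 1740–1766.

Cen, S.; Chen, F.; and Chi, Y. 2022. Independent Natural Policy Gradient Methods for Potential Games: Finite-time Global Convergence with Entropy Regularization. arXiv:2204.05466.

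Dobrushin, R. L. 1968. The Description of a Random Field by Means of Conditional Probabilities and Conditions of Its Regularity. *Theory of Probability and Its Applications* 13(2): 197–224.

Hollender, A.; Manurangsi, P.; Meka, R.; and Suksompong, W. 2025. Discrepancy Beyond Additive Functions with Applications to Fair Division. arXiv:2509.09252.

McKelvey, R. D.; and Palfrey, T. R. 1995. Quantal Response Equilibria for Normal Form Games. *Games and Economic Behavior* 10(1): 6–38.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Ou, Z.; et al. 2022. Learning Neural Set Functions Under the Optimal Subset Oracle. In *NeurIPS*. arXiv:2203.01693.

Oved, T.; and Wolf, L. 2026. Measured Coupling for Parallel Decoding in Diffusion Language Models. arXiv:2611.08307.

Özcan, G.; Shi, C.; and Ioannidis, S. 2025. Learning Set Functions with Implicit Differentiation. In *AAAI*. Full version: arXiv:2412.11239.

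Shi, Y.; Ou, Z.; Wang, S.; and Bian, Y. 2026. Advancing Optimal Subset Oracle via Learning Relaxation of Neural Set Functions. arXiv:2607.11555.

Wang, T. 2026. Sharp Spectral Thresholds for Logit Fixed Points. arXiv:2605.15651.

Xie, Y.; Zhou, Z.; Cao, C.; Liu, B.; and Han, B. 2026. DICE: Entropy-Regularized Equilibrium Selection for Stable Multi-Agent LLM Coordination. arXiv:2606.08068.

## Appendix

## A Technical Preliminaries

**Theorem A.1** (Banach 1922)**.** *Let $X$ be a nonempty closed subset of $\mathbb R^n$, and let $T:X\to X$ satisfy $\|T(x)-T(y)\|\le\omega\|x-y\|$ on $X$, for some norm and some $\omega\in[0,1)$. Then $T$ has exactly one fixed point $x^*$, and $\|T^k(x)-x^*\|\le\omega^k\|x-x^*\|$ for all $x\in X$ and $k\ge1$.*

## B Proof of Theorem 4.2

*Proof.* The set $S_x$ in Eq. (4) contains each $j$ independently with probability $x_j$, so $\tilde F(x)=\mathbb E\,F(S_x)$. Since $\tilde F$ is affine in $x_i$, its slope in $x_i$ is its value at $x_i=1$ minus its value at $x_i=0$. That is,

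$$
\partial_i\tilde F(x)=\mathbb E\,\Delta_i(S_x),\qquad\text{with } |\Delta_i|\le 2M. \tag{6}
$$

Hence, for all $x,y\in[0,1]^n$,

$$
\|T(x)-T(y)\|_1\;\le\;\frac14\sum_{i=1}^n\mathbb E\big|\Delta_i(S_x)-\Delta_i(S_y)\big|\;\le\; nM\,\mathbb P(S_x\ne S_y)\;\le\; nM\,\|x-y\|_1. \tag{7}
$$

The first inequality uses $0<\sigma'=\sigma(1-\sigma)\le 1/4$. The second holds because each difference vanishes when $S_x=S_y$ and is at most $4M$ otherwise. The third is a union bound: $S_x$ and $S_y$ disagree on item $j$ only when $U_j$ falls between $x_j$ and $y_j$, which has probability $|x_j-y_j|$.

The map $T$ sends $[0,1]^n$ into itself and $nM<1$, so Thm. A.1 completes the proof. ∎

## C Proof of Corollary 4.3

*Proof.* For fixed $x$ and $y$, the bound on $\sigma'$ and the last two inequalities of Eq. (7) give

$$
\mathbb E\|\hat T(x)-\hat T(y)\|_1\le\frac1{4m}\sum_{\ell=1}^m\sum_{i=1}^n\mathbb E\big|\Delta_i(S_x^{i,\ell})-\Delta_i(S_y^{i,\ell})\big|\le nM\,\|x-y\|_1 .
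$$

The uniform variables of iteration $k$ are independent of $(x^{(k-1)},y^{(k-1)})$. Conditioning on this pair and inducting on $k$ proves the claim. ∎

## D Proof of Theorem 4.4

*Proof.* Suppose $M\le1/2$. By Eq. (6), $|T_i(x)-\tfrac12|\le\tfrac14\cdot 2M\le\tfrac14$. So $T$ maps $[0,1]^n$ into $C=[\tfrac14,\tfrac34]^n$. In particular, $C$ contains $\psi^{(1)}$ and every fixed point, and it suffices to show that $T$ contracts $C$.

Fix $x\in C$ and let $X$ be the indicator vector of $S_x$. Write $\partial_A$ for differentiation once in each coordinate of $A\subseteq V$. As $\tilde F$ is affine in each coordinate, its Taylor expansion at $x$ gives

$$
F(S_x)=\tilde F(X)=\sum_{A\subseteq V}\partial_A\tilde F(x)\prod_{j\in A}(X_j-x_j).
$$

The variables $X_j-x_j$ are independent and centered, with variances $x_j(1-x_j)\ge 3/16$. The products above are therefore orthogonal. Taking second moments and keeping only the terms with $|A|=2$, we get

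$$
M^2\ge\mathbb E\,F(S_x)^2\ge\Big(\frac3{16}\Big)^2\sum_{i<j}\big(\partial_i\partial_j\tilde F(x)\big)^2 .
$$

The Hessian of $\tilde F$ is symmetric with zero diagonal. Its Frobenius norm, and hence its operator norm, is thus at most $16\sqrt2M/3$ throughout $C$. Integrating along the segment between $x,y\in C$ yields

$$
\|T(x)-T(y)\|_2\le\frac14\|\nabla\tilde F(x)-\nabla\tilde F(y)\|_2\le\frac{4\sqrt2}{3}M\,\|x-y\|_2 .
$$

The factor on the right is $\rho\le2\sqrt2/3<1$. Thm. A.1, applied on $C$, gives existence, uniqueness, and convergence. The stated rate follows because $C$ has diameter $\sqrt n/2$.

For the last claim, we use the classical ferromagnetic example. Let $n\ge2$ and $c>1$, and take $F(S)=c\,(-1)^{|S\cap\{1,2\}|}$. Then $\tilde F(\psi)=c\,(2\psi_1-1)(2\psi_2-1)$ and $M=c$. The point with $\psi_1=\psi_2=(1+t)/2$ and all other coordinates equal to $1/2$ solves Eq. (2) exactly when $t=\tanh(ct)$. Since $c>1$, this equation has three solutions in $(-1,1)$. ∎
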